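# When Can Second-Best Beam-Alignment Be Beaten? Error Exponents under General Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-best policy for beam-alignment scans the beam pair with the second largest posterior probability. We study how far its mis-alignment exponent can be improved as the alignment phase grows, for a fixed number $K\ge3$ of beam pairs. The feedback may be any memoryless signal whose aligned and mis-aligned laws have the same support. We compute the exact exponents of the second-best and first-best policies, and prove a lower bound on the mis-alignment probability of every policy. No policy can more than double the second-best exponent, and one-bit feedback approaches this factor. The better of the two policies has the optimal exponent among policies that do not know the deadline. It has the optimal exponent among all policies if and only if an explicit concave-envelope condition holds. The condition holds for all one-bit feedback but, for every $K$, fails for some three-level quantizers of Rayleigh-faded power. It can fail in two ways. In the first we determine the optimal exponent exactly, and in the second we prove a strict improvement and leave the exact value open.

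**Index Terms**—Millimeter-wave, beam-alignment, active hypothesis testing, error exponents

## I. Introduction

Millimeter-wave links need narrow beams, and every slot spent searching for the right beam pair is lost for data. With noisy feedback, the scanning policy determines how fast the mis-alignment probability decays with the length $L$ of the search.

Hussain and Michelusi [1] posed this problem as a Bayesian bandit with a fixed deadline $L$. For unquantized power feedback under Rayleigh fading, they derived two bounds on the Q-function, both maximized by scanning the second most likely pair. In their simulations this *second-best* policy beats the *first-best* policy, which scans the most likely pair. Their bounds do not determine how much another policy could gain. They also rely on the exponential law of the feedback, which is lost under quantization or other fading.

Optimal fixed-deadline policies are known under special structure. Kadane [2] treats search without false alarms. Castañón [3] treats symmetric feedback laws, $f_0(y)=f_1(b-y)$. Doerks, Ekström and Tolonen-Weckström [4] prove that first-best and second-best are both optimal for Brownian observations. With a stopping time in place of a deadline, Cohen and Zhao [5] show that one of the two is asymptotically optimal for general laws; see [6] for exact Gaussian results.

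For a deadline and general laws, the optimal exponent is known for two hypotheses [7], [8]. For more hypotheses, [8] gives bounds that do not match, and its converse reduces here to the Chernoff information, which does not decrease with $K$. General descriptions through a minimax problem [9] or a differential game [10] are implicit. *To our knowledge, for $K\ge3$ and general asymmetric feedback, it was not known when either policy attains the optimal fixed-deadline exponent.*

In this paper, we answer this question for fixed $K\ge3$ and all memoryless feedback laws with a common support. We prove a converse for all policies (Theorem 1). We then compute the exponents of the two policies, show that the better one is optimal when the deadline is unknown, and find the sharp factors, $2$ and $K/(K-1)$, by which they can be beaten (Theorem 2). Finally, we characterize the feedback laws for which knowing the deadline gives a larger exponent (Theorem 3).

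Sec. II describes the model, Sec. III states the results, Sec. IV evaluates them on examples, and Sec. V concludes. The main proofs are in the appendices.

## II. System Model

**Beams and feedback:** We use the sectored model of [1], with beam-pair indices $\mathcal I=\{1,\dots,K\}$ and $K\ge3$. The aligned index $X$ has a fixed, strictly positive prior $b_0$. In slot $k=0,\dots,L-1$, the base station scans $A_k\in\mathcal I$ and receives $Y_k$. Given $X$, $A_k$ and the past, $Y_k$ has density $f_1$ if $A_k=X$, and $f_0$ otherwise. The two laws may be discrete or continuous. We assume only that they are distinct and mutually absolutely continuous. The case studied in [1] is $f_0(y)=e^{-y}$, $f_1(y)=\nu e^{-\nu y}$, with $0<\nu<1$.

**Preferences:** Let $J=\ln(f_1/f_0)$, $J_k=J(Y_k)$ and $S_k=\sum_{l<k}J_l$. As in [1], the posterior is proportional to $e^{m_k[x]}$, where
$$m_0[x]=\ln b_0[x],\qquad m_{k+1}[x]=m_k[x]+J_k\,\mathbf 1\{A_k=x\}.$$
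We write $m^{(1)}\ge\dots\ge m^{(K)}$ for the ordered entries of $\mathbf m$, and call $\Delta=m^{(1)}-m^{(2)}$ the *lead*.

**Policies:** A policy chooses $A_k$, possibly at random, from the history and $L$. It is *deadline-free* if it does not use $L$. First-best and second-best, with any tie-breaking rule based on the history, are deadline-free. After $L$ slots, an index of largest preference is selected for data, which is the optimal decision. The probability that it differs from $X$ is $P_e(L)$.

## III. Problem Formulation and Solution

The *exponent* of a policy is $\liminf_L-\frac1L\ln P_e(L)$. We compare it with
$$\textbf{P0: }\quad E^*=\liminf_{L\to\infty}-\frac1L\ln\inf_{\text{policies}}P_e(L).$$
Let $\mathbb E_0$ denote expectation when the policy is run with all feedback drawn from $f_0$.

**Lemma 1.** *Every policy satisfies* $\mathbb E_0e^{m_L^{(2)}}\le P_e(L)\le(K-1)\,\mathbb E_0e^{m_L^{(2)}}$.

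*Proof.* The likelihood ratio of the history under $X=x$, relative to this reference law, is $e^{m_L[x]}/b_0[x]$. Summing over the indices that are not selected gives $P_e(L)=\mathbb E_0\sum_{r\ge2}e^{m_L^{(r)}}$. ∎

### A. The Chernoff Function

For $s\in[0,1]$, let
$$C(s)=-\ln\int f_0^{1-s}f_1^s=-\ln\mathbb E_0e^{sJ}.$$
This function is continuous, strictly concave, smooth on $(0,1)$, and zero at both ends. Let $s^*$ be its maximizer, and define
$$\bar C(s)=C(\min\{s,s^*\}),\qquad\sigma(\theta)=\frac{1-\theta}{K-1},\qquad\Gamma(\theta)=\max\{C(\theta),C(1-\theta)\}.$$
Let $\hat\Gamma$ be the least concave majorant of $\Gamma$ on $[0,1]$. It is continuous and symmetric about $1/2$, so it is nondecreasing on $[0,1/2]$.

The difference $C(q)-C(q/(K-1))$ is positive for $0<q\le s^*$. It decreases strictly while $q/(K-1)\le s^*\le q$, and it is negative if $q/(K-1)\ge s^*$ or $q=1$. Hence a unique $\theta_2\in(0,1)$ solves $C(1-\theta_2)=C(\sigma(\theta_2))$, and
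$$\sigma(\theta_2)<s^*<1-\theta_2,\qquad C(1-\theta)<C(\sigma(\theta))\iff\theta<\theta_2.\tag{1}$$
Define
$$E_1=\bar C(1/K),\qquad E_2=C\big(1-\min\{\theta_2,\tfrac12\}\big),$$
$$E_\circ=\max\{E_1,E_2\},\qquad\theta_\circ=\min\{\theta_2,s^*,1/K\}.$$
By (1) and $\sigma(1/K)=1/K$, exactly one of three regimes occurs.

- **(S)** $\theta_2\le1/K$, or equivalently $C(1-1/K)\ge C(1/K)$. Then $\theta_\circ=\theta_2$ and $E_2\ge E_1$, with equality only if $\theta_2=1/K$.
- **(F)** $1/K<\min\{\theta_2,s^*\}$. Then $\theta_\circ=1/K$ and $E_2\le C(\sigma(\theta_2))<E_1$.
- **(D)** $s^*\le1/K$. Then $\theta_\circ=s^*$ and $E_2<E_1=C(s^*)$.

In regimes (S) and (F),
$$\theta_\circ\le\sigma(\theta_\circ)<s^*<1-\theta_\circ,\qquad E_\circ=\Gamma(\theta_\circ)=C(\sigma(\theta_\circ)).\tag{2}$$

### B. Limits on Improvement

**Theorem 1.** *The optimal exponent satisfies*
$$E^*\le\bar E\triangleq\min_{0\le\theta\le1/K}\max\big\{\hat\Gamma(\theta),\ \bar C(\sigma(\theta))\big\}.$$

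*Proof.* See Appendix A. ∎

The two terms come from a two-stage error event. At first, the feedback lowers every scanned preference. Once the lead reaches a fixed multiple of the remaining time, the feedback makes the two leading indices hard to distinguish. Since the remaining time falls to zero, no policy can avoid this threshold.

**Theorem 2.**

*(a) The exponents of first-best and second-best are $E_1$ and $E_2$, respectively.*

*(b) No deadline-free policy has an exponent larger than $E_\circ$.*

*(c) $E^*\le2E_2$ and $E^*\le\frac K{K-1}E_1$. For each $K$, neither constant can be reduced, even for one-bit feedback.*

*Proof.* Part (b) and the upper bounds in (a) are in Appendix A. The lower bounds in (a) are in Appendix B.

For (c), Theorem 1 at $\theta=0$ gives $E^*\le\bar C(\frac1{K-1})$, which is at most $\frac K{K-1}E_1$ by concavity. A nonnegative concave function on an interval is at least half its maximum at the midpoint. So both $C(\frac12)$ and $C(\frac1{2(K-1)})$ are at least $\frac12\bar C(\frac1{K-1})$. If $\theta_2\ge\frac12$, then $E_2$ is the first of these. Otherwise $E_2=C(\sigma(\theta_2))$ exceeds the second, by (1). Sharpness is shown in Sec. IV. ∎

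### C. The Value of Knowing the Deadline

The deciding condition is
$$\hat\Gamma(\theta_\circ)=\Gamma(\theta_\circ).\tag{T}$$
It always holds in regime (D).

If (T) fails, let $(\theta_a,\theta_b)$ be the maximal interval around $\theta_\circ$ on which $\hat\Gamma>\Gamma$. The function $\hat\Gamma$ is affine there. Since $\Gamma$ attains its maximum at $\min\{s^*,1-s^*\}>\theta_\circ$, we have $\theta_b\le\min\{s^*,1-s^*\}$. By strict concavity, the two endpoints cannot lie on the same branch of $\Gamma$. The branches agree at $0$ and $1/2$, so $0<\theta_a<\theta_b<1/2$. The failure is therefore of one of two types.

- **Type A:** $\Gamma(\theta_a)=C(\theta_a)$ and $\Gamma(\theta_b)=C(1-\theta_b)$.
- **Type B:** $\Gamma(\theta_a)=C(1-\theta_a)$ and $\Gamma(\theta_b)=C(\theta_b)$.

The next lemma shows what can be gained by switching between the two policies.

**Lemma 2.** *Let $0<\theta_a<\theta<\theta_b<1/2$ be any numbers with $\theta<1/K$. Suppose that $\lambda(x)=c+\kappa x$, with $\kappa>0$, satisfies*
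$$\lambda(\theta_a)\le C(\theta_a),\qquad\lambda(\theta)\le C(\sigma(\theta)),\qquad\lambda(\theta_b)\le C(1-\theta_b).$$
*Then $E^*\ge\lambda(\theta)$. Moreover, any exponent below $\lambda(\theta)$ is achieved, for some constant $B$, by a policy that scans the second-best index when $\Delta_k<\kappa(L-k)-B$ and the best index when $\Delta_k>\kappa(L-k)+B$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *$E^*=E_\circ$ if and only if (T) holds. In particular, second-best has the optimal exponent if and only if (T) holds and $C(1-1/K)\ge C(1/K)$. If (T) fails with type A, then $E^*=\bar E$.*

*Proof.* See Appendix B. ∎

For type B, we obtain only $E_\circ<E^*\le\bar E$.

There are two simple sufficient conditions for (T).

First, (T) holds for every $K$ if $C(1-\theta)-C(\theta)$ does not change sign on $(0,1/2)$, because both endpoints would then lie on one branch.

Second, (T) holds for all large $K$ if $D(f_0\|f_1)\ne D(f_1\|f_0)$. These divergences are the slopes of the two branches at $0$. For small $\theta_\circ$, the tangent to the steeper branch at $\theta_\circ$ has a nonnegative intercept and a slope above the smaller divergence, so it dominates both branches.

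## IV. Examples and Numerical Results

**One-bit feedback.** Let $p_{\rm fa}=f_0(1)$ and $p_{\rm md}=f_1(0)$, with the outputs labeled so that $w=1-p_{\rm fa}-p_{\rm md}>0$. The function $e^{-C(s)}-e^{-C(1-s)}$ is a combination of at most four real exponentials, and it vanishes at $0$, $1/2$ and $1$. So it is identically zero or has no other zero, and (T) holds.

The sign of $C'(1/2)$ is that of $\psi(p_{\rm md})-\psi(p_{\rm fa})$, where
$$\psi(x)=\sqrt{x(x+w)}\,\ln(1+w/x)=\frac{wy}{\sinh y},\qquad y=\tfrac12\ln(1+w/x).$$
The function $\psi$ is strictly increasing, and $C$ is symmetric when $p_{\rm fa}=p_{\rm md}$. Hence $E^*=E_\circ$, and *second-best has the optimal exponent exactly when $p_{\rm fa}\le p_{\rm md}$.*

Now fix $p_{\rm fa}$ and let $p_{\rm md}\to0$. This happens in the model of [1] when the power is compared with a fixed threshold and $\nu\to0$. Then $C(s)\to(1-s)\ln(1/p_{\rm fa})$, uniformly on compact subsets of $(0,1]$. Therefore
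$$\liminf E_1\ge\ln(1/p_{\rm fa}),\qquad\limsup E_2\le\tfrac12\ln(1/p_{\rm fa}).$$
If instead $p_{\rm fa}\to0$ with $p_{\rm md}$ fixed, then $C(s)\to s\ln(1/p_{\rm md})$ on $[0,1)$. In this case $\theta_2\to0$ and $E_2/E_1\to K/(K-1)$. This proves sharpness in Theorem 2(c).

In the first limit $D(f_0\|f_1)\to\infty$ while $D(f_1\|f_0)$ stays bounded, so the rule of [5] selects second-best. Thus the policy that is asymptotically optimal with a stopping time loses half the exponent under a deadline.

**Unquantized Rayleigh feedback.** Here $C(s)=s\ln(1/\nu)+\ln(1-s(1-\nu))$. Since $C''$ is decreasing, $C(1-\theta)-C(\theta)$ is concave on $[0,1/2]$. It vanishes at both ends, so it is nonnegative, and $E^*=E_2$. The setting of [1] at $0$ dB has $K=32$ and $\nu\approx0.041$. The formulas give $E_1\approx0.069$ and $E_2\approx0.071$ nats per slot.

**Three-level Rayleigh feedback.** Fix any $K\ge3$. Let $\nu=e^{-2Kn}$, and quantize the power at the thresholds $3n$ and $e^{(2K-1)n}$. Up to factors $e^{o(n)}$, the lowest level has probabilities $1$ and $e^{-2Kn}$ under $f_0$ and $f_1$. The middle level has probabilities $e^{-3n}$ and $e^{-n}$. The top level is doubly exponentially unlikely under $f_0$. Hence, as $n\to\infty$,
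$$C(s)/n\to\min\{2Ks,\ 3-2s\},\qquad0\le s<1.$$
The limit equals $2$ at $1/K$, equals $1+2/K$ at $1-1/K$, and peaks at $3/(2K+2)>1/K$. For large $n$ we are therefore in regime (F).

The limit of $\Gamma/n$ lies on the line $2K\theta$ at $\theta=1/K$ and at the peak, and strictly above it at $\theta=1/(4K)$. So (T) fails for large $n$, and *every deadline-free policy is exponentially suboptimal.*

**An explicit gain.** Let $K=3$, and take
$$f_0\propto(1,\ e^{-n},\ e^{-5n}),\qquad f_1\propto(e^{-n^2},\ e^{-3n},\ 1).$$
Then $C(s)/n\to\min\{1+2s,\,5(1-s)\}$ on $(0,1]$, and both $E_1/n$ and $E_2/n$ tend to $5/3$. For any small $\epsilon>0$ and large $n$, Lemma 2 applies with
$$\lambda(x)=(1-\epsilon)\,n\,(1+8x/3),\qquad\theta=3/11,\qquad\theta_b=3/7,$$
and $\theta_a$ small. Thus $\liminf E^*/n\ge19/11$. The improvement over both policies is by a factor of at least $57/55$ in the limit.

These examples use limits only to simplify the arithmetic. Condition (T) also fails whenever $E_1=E_2$ and $C'(1/K)\ne-C'(1-1/K)$, because $\Gamma$ then has a convex corner at $\theta_\circ=1/K$.

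## V. Conclusions

For fixed $K\ge3$ and memoryless feedback with a common support, we have shown that the second-best exponent can be improved by a factor of at most two, and that this factor is sharp. Without knowledge of the deadline, the better of first-best and second-best has the optimal exponent. With it, both can be beaten exactly when (T) fails. The exact optimal exponent for failures of type B remains open.

## Appendix A: Lower Bounds on the Mis-Alignment Probability

We use standard exponential tilting. Let $s_k\in[0,1)$ depend on the history and on $A_k$. Let $\mathbb Q$ be the law under which the policy is unchanged and $Y_k$ has density $f_0e^{s_kJ+C(s_k)}$. For a bounded stopping time $T$ and a variable $\Psi$ known at time $T$, Jensen's inequality gives
$$\ln\mathbb E_0e^{\Psi}\ge\mathbb E_{\mathbb Q}\Big[\Psi-\sum_{k<T}\big(s_kJ_k+C(s_k)\big)\Big],\tag{3}$$
whenever the bracket is integrable.

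When $s_k$ lies in a fixed compact subset of $(0,1)$, $J_k$ has conditional mean $-C'(s_k)$ and bounded conditional second moment. Over $n$ such slots, $\max|J_k|$ has mean $O(\sqrt n)$. By Doob's inequality, so does the maximal absolute value of any martingale formed from the centered $J_k$ with bounded coefficients. These constants do not depend on the policy.

In particular, suppose that $s_k=s\in(0,s^*]$ before a stopping time $\tau\le n$. Every preference then has nonpositive drift, so
$$\mathbb E_{\mathbb Q}\big(m_\tau^{(1)}\big)^+=O(\sqrt n).\tag{4}$$

**A two-stage bound.** Fix $\theta\in(0,1/K]$, put $s=\sigma(\theta)\ge\theta$, and take stopping times $\tau\le T\le n$. Assume that $s\le s^*$ or $\tau=0$. Let $i$ and $j$ be the best and second-best indices at time $\tau$, and put $D_k=m_k[i]-m_k[j]$ for $k\ge\tau$.

Before $\tau$, use $s_k=s$. From $\tau$ on, use $s_k=x_k$ if $A_k=i$, $s_k=1-x_k$ if $A_k=j$, and $s_k=0$ otherwise. Here $x_k\in[\delta,1-\delta]$ depends on the history, and $\delta>0$ is fixed.

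In the first stage,
$$sS_\tau=s\sum_rm_\tau^{(r)}+O(1)\le m_\tau[j]+\theta D_\tau+(s-\theta)m_\tau^{(1)}+O(1).$$
In the second stage, $C(s_k)\le\Gamma(x_k)$ and
$$s_kJ_k=m_{k+1}[j]-m_k[j]+x_k(D_{k+1}-D_k).$$
Also $m_T^{(2)}\ge m_T[j]+\min\{D_T,0\}$. For any constant $\rho$, (3) and (4) now give
$$\begin{aligned}\ln\mathbb E_0e^{m_T^{(2)}+\rho T}\ge\mathbb E_{\mathbb Q}\Big[&\rho T-C(s)\tau-\theta D_\tau+\min\{D_T,0\}\\&-\sum_{\tau\le k<T}\big(x_k(D_{k+1}-D_k)+\Gamma(x_k)\big)\Big]-O(\sqrt n).\end{aligned}\tag{5}$$

**Proof of Theorem 1.** By continuity, it suffices to treat $\theta>0$. If $s\le s^*$, let $c+\kappa x$ be a supporting line of $\hat\Gamma$ at $\theta$. Otherwise take $c=C(s^*)$ and $\kappa=0$. In both cases $\kappa\ge0$ and $\Gamma(x)\le c+\kappa x$ on $[0,1]$.

Take $T=n=L$, $\rho=0$, and
$$\tau=\min\{k:\Delta_k\ge\kappa(L-k)\}.$$
Then $\tau\le L$, and $\tau=0$ if $\kappa=0$. Put $U_k=D_k-\kappa(L-k)$. One slot changes the lead by at most $|J_k|$, so $U_\tau\ge0$ has mean $O(\sqrt L)$. Each summand in (5) is at most $x_k(U_{k+1}-U_k)+c$.

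The second stage is a two-hypothesis problem of the kind treated in [7]. We choose its tilt by a form of online gradient descent [11]. Let
$$\varphi(u)=\min_{\delta\le x\le1-\delta}\Big\{xu+\frac{\sqrt L}2x^2\Big\},\qquad x_k=\varphi'(U_k).$$
The derivative $\varphi'$ equals the minimizing $x$, and it is $L^{-1/2}$-Lipschitz. Hence
$$\sum_{\tau\le k<L}x_k(U_{k+1}-U_k)\le\varphi(U_L)-\varphi(U_\tau)+\frac1{2\sqrt L}\sum_{\tau\le k<L}(U_{k+1}-U_k)^2.$$
The last term has mean $O(\sqrt L)$, and $\varphi(U_\tau)\ge0$. Since $U_L=D_L$,
$$\varphi(U_L)\le\min\{D_L,0\}+\delta|D_L|+\sqrt L/2.$$

For $\delta<\min\{s^*,1-s^*\}$, concavity gives $\delta|C'|\le\Gamma(\delta)$ on $[\delta,1-\delta]$. Splitting $D_L-D_\tau$ into its drift and a martingale, we get
$$\delta\,\mathbb E_{\mathbb Q}|D_L|\le(\delta\kappa+\Gamma(\delta))L+O(\sqrt L).$$
Substitute these bounds and $D_\tau=\kappa(L-\tau)+U_\tau$ into (5). By Lemma 1,
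$$\ln P_e(L)\ge-\mathbb E_{\mathbb Q}\big[C(s)\tau+(c+\kappa\theta)(L-\tau)\big]-(\delta\kappa+\Gamma(\delta))L-O(\sqrt L).$$
In both cases, the expectation is at most $L\max\{\hat\Gamma(\theta),\bar C(s)\}$. Let $L\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 2(b).** In regime (D), Theorem 1 gives $E^*\le C(s^*)=E_\circ$.

In the other regimes, suppose that a deadline-free policy has an exponent larger than some $\rho>E_\circ$. By Lemma 1, every bounded stopping time satisfies
$$\mathbb E_0e^{m_T^{(2)}+\rho T}\le\sum_{k\ge0}e^{\rho k}P_e(k)<\infty.\tag{6}$$

Take $x_k=\theta=\theta_\circ$. Let $M$ be the mean of $|J|$ under the tilt $s=\sigma(\theta_\circ)$. Choose an integer $R$ with $(\rho-E_\circ)(R-1)\ge M$. Let $\tau=N$ be deterministic, and let $T$ be the first $k\ge N$ with $D_k\le0$ or $k=RN$. By (2), the bracket in (5) equals
$$(\rho-E_\circ)T-\theta D_T^+-(1-\theta)D_T^-.$$

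The overshoot $D_T^-$ has mean $O(\sqrt N)$. After time $N$, the drift of $D_k$ is $-C'(\theta)$, $C'(1-\theta)$ or $0$, and all three are nonpositive by (2). Since $D_N\le\Delta_0+\sum_{k<N}|J_k|$, it follows that $(D_T-MN)^+$ has mean $O(\sqrt N)$.

Finally, $D_T>0$ only if $T=RN$. By the choice of $R$, the bracket is at least
$$(\rho-E_\circ)N-(D_T-MN)^+-D_T^-.$$
The right side of (5) therefore tends to infinity with $N$, which contradicts (6). ∎

**Upper bounds in Theorem 2(a).** Put $Z_k=J_k$ for first-best and $Z_k=-J_k$ for second-best. Whether or not the leader changes, we have $\Delta_{k+1}\le\max\{\Delta_k+Z_k,|J_k|\}$. Suppose that, from a deterministic time $\tau$ on, a constant tilt in $(0,1)$ gives $Z_k$ a nonpositive mean. Iterating the inequality gives
$$\mathbb E_{\mathbb Q}\Delta_L\le\mathbb E_{\mathbb Q}\Big(\Delta_\tau+\sum_{\tau\le k<L}Z_k\Big)^++O(\sqrt L).\tag{7}$$
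In each case below, we apply (3) with $\Psi=m_L^{(2)}$.

*First-best.* Regime (D) is covered by part (b). Otherwise $1/K<s^*$, and we use the constant tilt $1/K$. We have $m_L^{(2)}\ge(S_L-\Delta_L)/K-O(1)$, and (7) gives $\mathbb E_{\mathbb Q}\Delta_L=O(\sqrt L)$. The exponent is thus at most $C(1/K)=E_1$.

*Second-best, $\theta_2\ge1/2$.* By (1), $s^*<1/2$, and we use the constant tilt $1/2$. Each slot increases $m^{(1)}+m^{(2)}$ by at least $J_k$, so $m_L^{(2)}\ge(S_L-\Delta_L)/2-O(1)$. By (7), the exponent is at most $C(1/2)=E_2$.

*Second-best, $\theta_2<1/2$.* Use the tilt $\sigma(\theta_2)$ before $\tau$, and $1-\theta_2$ afterwards. Then $C(s_k)=E_2$ throughout, and
$$\sum_{k<L}s_kJ_k=(1-\theta_2)\Xi,\qquad\Xi=\frac{S_\tau}{K-1}+S_L-S_\tau.$$
By (1), the first drift is negative and the second is positive. So we can choose $\tau$ with $\mathbb E_{\mathbb Q}\Xi=O(1)$, and then $\mathbb E_{\mathbb Q}|\Xi|=O(\sqrt L)$.

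Since $(K-1)\Delta_\tau\le Km_\tau^{(1)}-S_\tau+O(1)$,
$$\Delta_\tau-(S_L-S_\tau)\le\tfrac K{K-1}m_\tau^{(1)}-\Xi+O(1).$$
Now (4) and (7) give $\mathbb E_{\mathbb Q}\Delta_L=O(\sqrt L)$. Under second-best, $m^{(1)}$ never decreases, so $m_L^{(2)}\ge m_0^{(1)}-\Delta_L$. The exponent is thus at most $E_2$. ∎

## Appendix B: Achievability and Proof of Theorem 3

We bound the logarithm of the error probability by piecewise linear functions of $\mathbf m$ and the remaining time $t$.

A *plane* with weights $\mathbf p$, a probability vector, and rate $\rho$ is the function $\sum_rp_rm^{(r)}-\rho t$. All our planes satisfy $p_2\ge\dots\ge p_K$. A basic example is
$$V_{\theta,\rho}=m^{(2)}+\theta\Delta-\rho t.$$
A *potential* $W$ is built from finitely many planes by maxima and minima. It is Lipschitz and positively homogeneous on $\mathbb R^{K+1}$. It is symmetric and nondecreasing in $\mathbf m$, and adding a constant to all preferences adds that constant to $W$.

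Call $(\rho,\mathbf q)$ a *subgradient* of $W$ at $(t,\mathbf m)$ if
$$W(t+h_0,\mathbf m+\mathbf h)\ge W(t,\mathbf m)-\rho h_0+\mathbf q\cdot\mathbf h-o(|h_0|+\|\mathbf h\|).$$
The properties above force $\mathbf q$ to be a probability vector. Number the indices by decreasing $\mathbf m$, breaking ties by decreasing $\mathbf q$. We call $W$ *$r$-safe* at the point if every subgradient there satisfies $C(q_r)\ge\rho$.

A subgradient of a minimum is a subgradient of every function attaining it. So *a minimum is $r$-safe wherever one of the functions attaining it is.*

**Lemma 3.** *Let $W$ be a potential with $W(0,\mathbf m)\ge m^{(2)}$ that is 1-safe or 2-safe at each point with $t>0$. Then $E^*\ge-W(1,\mathbf 0)$. If $W$ is $r$-safe at all these points, the $r$-th best policy has exponent at least $-W(1,\mathbf 0)$.*

*Proof.* We use the extremal-aiming method from differential games and control [12], [13]. For $z=(t,\mathbf m)$ and $\eta>0$, let
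$$W_\eta(z)=\min_{z'}\Big\{W(z')+\frac\eta2\|z-z'\|^2\Big\}.$$
If $\ell$ is the Lipschitz constant of $W$, then $|W_\eta-W|\le\ell^2/(2\eta)$. For a minimizer $z'=(t',\mathbf m')$, write $\eta(z-z')=(-\rho,\mathbf q)$. Minimality shows that $(\rho,\mathbf q)$ is a subgradient at $z'$, and hence $\|z-z'\|\le\ell/\eta$.

Number the indices in any decreasing order of $\mathbf m$. By symmetry and the rearrangement inequality, we may take $\mathbf m'$ decreasing too. On ties of $\mathbf m'$, the vector $\mathbf q=\eta(\mathbf m-\mathbf m')$ is then decreasing, as the definition of safety requires.

Suppose that $W$ is $r$-safe at $z'$, and scan index $r$. Let $\mathbf e_r$ be the corresponding unit vector. Keeping $z'$ as a candidate minimizer gives
$$W_\eta(t-1,\mathbf m+J\mathbf e_r)-W_\eta(t,\mathbf m)\le\rho+q_rJ+\tfrac\eta2(1+J^2).$$
The left side is also at most $\rho+\eta/2+J^+$, because adding $J$ to one preference raises $W_\eta$ by at most $J^+$.

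As $\eta\downarrow0$, the functions
$$s\mapsto\mathbb E_0\exp\min\{sJ+\eta J^2/2,\ J^+\}$$
decrease to $e^{-C(s)}$ on $[0,1]$. Both this limit and their continuity follow from the domination $e^{J^+}\le1+e^J$. By Dini's theorem, the convergence is uniform. Since $\rho\le C(q_r)$, for any $\epsilon>0$ we can fix $\eta$ so that the slot multiplies $e^{W_\eta}$ by at most $e^\epsilon$ in conditional mean.

In slot $k$, use $t=L-k+t_0$ with $t_0>\ell/\eta$, so that $t'>0$. Iterating gives
$$\ln\mathbb E_0e^{m_L^{(2)}}\le W_\eta(L+t_0,\mathbf m_0)+\epsilon L+O(1)=L\,W(1,\mathbf 0)+\epsilon L+O(1).$$
Lemma 1 completes the proof. ∎

The following test for safety is proved at the end of this appendix.

**Lemma 4.** *Let $W$ be a maximum of planes. At a given point, call a plane active if it attains the maximum.*

*(i) Suppose that $\Delta>0$. Then $W$ is 1-safe if every active plane has $C(p_1)\ge\rho$. It is 2-safe if every active plane has $C(p_2)\ge\rho$ and, in case $m^{(2)}=m^{(3)}$, also $C(\sigma(p_1))\ge\rho$.*

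*(ii) Suppose that exactly $j\ge2$ indices tie for the lead. If every active plane has $p_1<(p_1+\dots+p_j)/j$, then $W$ is both 1-safe and 2-safe. This inequality holds for any plane with $p_1<1/K$.*

In particular, a single plane with $p_1<1/K$ is
$$\begin{aligned}&\text{1-safe everywhere if }C(p_1)\ge\rho,\\&\text{2-safe everywhere if }\min\{C(p_2),C(\sigma(p_1))\}\ge\rho.\end{aligned}\tag{8}$$

**Lower bounds in Theorem 2(a).** For $\theta<1/K$, the plane $V_{\theta,C(\theta)}$ is 1-safe by (8). Lemma 3 and continuity give first-best an exponent of at least $E_1$.

For second-best, take $V_{\theta,E_2}$ with $\theta=\min\{\theta_2,1/2\}$. By (1) and concavity, $C\ge E_2$ on $[\sigma(\theta),1-\theta]$. Lemma 4(i) gives 2-safety when $\Delta>0$.

When $\Delta=0$, raising one tied leader increases the plane with slope $\theta$, and raising any other index slightly leaves it unchanged. A subgradient is therefore supported on the tied leaders, with entries at most $\theta$. Hence $\sigma(\theta)\le q_2\le\theta\le1-\theta$, and the plane is again 2-safe. Lemma 3 applies. ∎

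**Proof of Lemma 2.** Put $u=\Delta-\kappa t$ and $d=m^{(2)}-m^{(3)}$. Define the planes
$$V_a=m^{(2)}-ct+\theta_au,\qquad V_b=m^{(2)}-ct+\theta_bu,\qquad G=m^{(2)}-ct+\theta u-\tfrac{1-\theta}2d.$$
Their rates are $\lambda(\theta_a)$, $\lambda(\theta_b)$ and $\lambda(\theta)$. Let
$$W=\min\{V_a,\ \max\{V_b,G\}\}.$$
Then $W(0,\mathbf m)\ge m^{(2)}$ and $W(1,\mathbf 0)\le-\lambda(\theta)$.

If $u\ge0$, the minimum is attained by $V_a$, which is 1-safe by (8).

If $u<0$, the minimum is attained by $\max\{V_b,G\}$. We check the conditions of Lemma 4 for 2-safety.

- The plane $G$ has $p_1=\theta<1/K$ and $p_2=(1-\theta)/2\in[\sigma(\theta),1-\theta_b]$. By concavity, $C\ge\lambda(\theta)$ on this interval. So $G$ meets both (i) and (ii).
- The plane $V_b$ can be active only if $d>0$. Condition (i) then requires only $C(1-\theta_b)\ge\lambda(\theta_b)$. A tie for the lead has $j=2$, and (ii) holds because $\theta_b<1/2$.

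Lemma 3 gives $E^*\ge\lambda(\theta)$. In its proof, the scanned rank is determined by the sign of $u$ at $z'$. That value differs from $\Delta_k-\kappa(L-k)$ by at most a constant, which gives the stated form of the policy. ∎

**Proof of Theorem 3.** By Theorem 2(a), $E^*\ge E_\circ$. If (T) holds, Theorem 1 at $\theta_\circ$ gives equality, by (2) or, in regime (D), because $\bar E\le C(s^*)$. It remains to treat the two types of failure, in regimes (S) and (F).

*Type A.* By (2),
$$\hat\Gamma(\theta_a)=C(\theta_a)<E_\circ<\hat\Gamma(\theta_\circ).$$
So the affine piece $\lambda$ of $\hat\Gamma$ on $[\theta_a,\theta_b]$ has positive slope. The difference $\lambda(x)-\bar C(\sigma(x))$ is negative at $\theta_a$ and positive at $\theta_\circ$. Let $\theta$ be a zero between them.

Since $\lambda(\theta)<\lambda(\theta_b)\le C(s^*)$, we have $\sigma(\theta)<s^*$. Hence
$$\lambda(\theta)=C(\sigma(\theta))>C(\sigma(\theta_\circ))=E_\circ.$$
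Lemma 2 and Theorem 1 give $\lambda(\theta)\le E^*\le\bar E\le\lambda(\theta)$.

*Type B.* Let
$$V_a=V_{\theta_a,C(1-\theta_a)},\qquad V_b=V_{\theta_b,C(\theta_b)},\qquad V_\circ=V_{\theta_\circ,E_\circ}.$$
By (1) and (8), $V_a$ is 2-safe everywhere. We have $C(\theta_b)>E_\circ$, and the chord from $(\theta_a,C(1-\theta_a))$ to $(\theta_b,C(\theta_b))$ passes strictly above $(\theta_\circ,E_\circ)$.

In regime (F), $E_\circ=C(\theta_\circ)$. By concavity of $C$, both properties then persist if $\theta_b$ is moved toward $\theta_\circ=1/K$. In that regime we may therefore assume $\theta_b<1/(K-1)$.

For $t>0$, the chord property makes a convex combination of $V_a$ and $V_b$ strictly smaller than $V_\circ$. For $t=0$ and $\Delta>0$, we have $V_a<V_\circ$. By homogeneity and compactness, there is $\mu>0$ such that
$$\min\{V_a,V_b\}\le V_\circ-\mu(\Delta+t)\qquad(t\ge0).\tag{9}$$

We will construct planes $G$ and $H$ with the following properties for $t>0$.

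1. $\max\{V_b,G\}$ is 1-safe.
2. $H$ is 2-safe and has rate $\rho_H>E_\circ$.
3. If $H<G$, then $H>V_\circ-\mu(\Delta+t)$.

Given these, put
$$W=\min\big\{V_a,\ \max\{V_b,G\},\ \max\{V_b,H\}\big\}.$$
If one of the first two terms attains the minimum, then $W$ is safe. Otherwise $H<G$ and $H<V_a$. Property 3 and (9) then force $V_b<H$. So $W=H$ near the point, and $W$ is again safe.

Moreover, $W(0,\mathbf m)\ge m^{(2)}$ because $W\ge\min\{V_a,V_b\}$. Lemma 3 gives
$$E^*\ge\min\{C(\theta_b),\rho_H\}>E_\circ.$$

To construct $G$ and $H$, let $\theta_0=\theta_\circ-\epsilon$ and $s_0=\sigma(\theta_0)$, with $\epsilon>0$ small.

In regime (S), put $d=m^{(2)}-m^{(3)}$ and
$$G=m^{(2)}-d/2,\qquad H=m^{(2)}+\theta_0\Delta-2\epsilon d-\rho_Ht,$$
where $\rho_H=\min\{C(1-\theta_\circ-\epsilon),C(s_0)\}$.

1. Both $V_b$ and $G$ have $C(p_1)=\rho$, and $G$ has $p_1=0$. At a two-way tie for the lead, $\theta_b<1/2$. At a larger tie, $V_b<G$. Lemma 4 gives property 1.
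2. The weights of $H$ are $(\theta_0,\,1-\theta_\circ-\epsilon,\,2\epsilon,\,0,\dots)$. Here $E_\circ=C(1-\theta_\circ)=C(\sigma(\theta_\circ))$, so (2) and (8) give property 2.
3. The inequality $H<G$ implies $(1/2-2\epsilon)d<\rho_Ht$. Since $\rho_H=E_\circ+O(\epsilon)$, it implies $H\ge V_\circ-O(\epsilon)(\Delta+t)$. This gives property 3.

In regime (F), put $d=m^{(2)}-\frac1{K-1}\sum_{r\ge2}m^{(r)}$ and
$$G=m^{(2)}+\theta_0\Delta-(1-\theta_0)d-C(\theta_0)t,$$
$$H=m^{(2)}+\theta_0\Delta-(1-\theta_0-\sqrt\epsilon)d-C(s_0)t.$$

1. Both $V_b$ and $G$ have $C(p_1)=\rho$, and $G$ has $p_1<1/K$. At a tie of $j<K$ leaders, $\theta_b<1/j$. At a tie of all $K$ indices, $V_b<G$. Lemma 4 gives property 1.
2. The plane $H$ has $p_2=s_0+\frac{K-2}{K-1}\sqrt\epsilon$, and $1/K<s_0<p_2<s^*$. Thus (8) gives property 2.
3. The inequality $H<G$ implies $\sqrt\epsilon\,d<(C(s_0)-C(\theta_0))t=O(\epsilon)t$. It therefore implies $H\ge V_\circ-O(\sqrt\epsilon)(\Delta+t)$. This gives property 3.

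Finally, $E_2=E^*$ holds exactly when $E^*=E_\circ$ and $E_2\ge E_1$. These are condition (T) and regime (S). ∎

**Proof of Lemma 4.** (i) Near the point, the leader is fixed. Since $p_2\ge\dots\ge p_K$, each plane is locally the maximum of the linear functions obtained by assigning these weights to the other indices. So $W$ is locally convex. Every subgradient is a convex combination of the rates and weights of active planes, with the weights assigned consistently with the order of $\mathbf m$. Denote averages under this combination by $\langle\cdot\rangle$.

The rate of the subgradient is $\langle\rho\rangle$, and $q_1=\langle p_1\rangle$. If $m^{(2)}>m^{(3)}$, then $q_2=\langle p_2\rangle$. Otherwise $q_2$ is the largest weight in the block tied for second place. Each active plane gives this block an average weight of at least $\sigma(p_1)$, so
$$\langle\sigma(p_1)\rangle\le q_2\le\langle p_2\rangle.$$
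The claims follow from the concavity of $C$.

(ii) For each tied leader, consider the direction that raises it by $1$ and then lowers all $j$ tied leaders by $1/j$. Every active plane has directional derivative $p_1-(p_1+\dots+p_j)/j<0$. A subgradient would have a negative inner product with each of these $j$ directions. They sum to zero, so no subgradient exists, and safety holds vacuously.

Finally, if $p_1<1/K$, the average of $p_2,\dots,p_j$ is at least $\sigma(p_1)>p_1$. ∎

## References

[1] M. Hussain and N. Michelusi, "Second-best beam-alignment via Bayesian multi-armed bandits," arXiv:1906.04782, 2019.

[2] J. B. Kadane, "Optimal whereabouts search," *Operations Research*, vol. 19, 1971.

[3] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, 1995.

[4] H. Doerks, E. Ekström, and T. Tolonen-Weckström, "The Brownian scanning problem over a fixed horizon," arXiv:2612.07553, 2026.

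[5] K. Cohen and Q. Zhao, "Active hypothesis testing for quickest anomaly detection," arXiv:1403.1023, 2014.

[6] T. Y. Simchi, Y. Kochman, and O. Sabag, "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[7] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022.

[10] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv preprint, 2025.

[11] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

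[12] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[13] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.
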